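# Adversarial Imitation Learning with General Function Approximation: Fast Rates and Minimax Expert Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. [1] showed that adversarial imitation learning (AIL) with general function approximation reaches imitation gap $\varepsilon$ from $\widetilde O(H^2L_R/\varepsilon^2)$ demonstrations, where $H$ is the horizon and $L_R$ is the log covering number of the per-step reward class. They asked whether the tabular rate $H^{3/2}/\varepsilon$ can be reached in this setting. We give a model-based algorithm for unknown stochastic transitions that needs
$$\widetilde O\big(H^{3/2}L_R\min\{\varepsilon+\Delta,\sqrt H\}/\varepsilon^2\big)$$
demonstrations for $\varepsilon\le1$, where $\Delta$ is the expert's unknown suboptimality. This is $\widetilde O(H^{3/2}L_R/\varepsilon)$ for near-optimal experts, and it requires no policy class. The bound holds under an all-policy version of the exploration condition of [1]. With no exploration condition, it holds with an extra term $\widetilde O(H^2L_P/\varepsilon)$, where $L_P$ measures the transition class. We prove matching lower bounds, and show that the model-free assumptions of [1] permit no fast rate.

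**Keywords:** Imitation learning, general function approximation, fast rates, minimax lower bounds.

## 1 Introduction

Imitation learning solves a sequential decision problem from expert demonstrations, without observing rewards. Behavioral cloning fits the expert's actions and therefore needs a model of the expert's policy. AIL needs a model of the reward, and uses interaction with the environment to match the expert's value. Its costs are the number of demonstrations (*expert sample complexity*) and the number of online episodes (*interaction complexity*).

In tabular problems with a deterministic expert, $\widetilde O(H^{3/2}|\mathcal S|/\varepsilon)$ demonstrations suffice [2, 3]. With general function approximation, the OPT-AIL algorithms of [1] use $\widetilde O(H^2L_R/\varepsilon^2)$, and closing this gap is left open there. MB-AIL [4] improves the bound when the expert's return has small variance. In a stochastic environment, however, this variance can be of order $H^2$ even for an optimal expert.

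This paper determines when the faster rate is attainable. Table 1 summarizes the upper bounds.

**Table 1.** Complexities up to logarithmic factors. Here $\sigma^2$ is the variance of the expert's return and $\Sigma=\min\{H,\sqrt H\Delta,\sigma^2\}$. The bounds of [4, 5] are translated to per-step rewards in $[0,1]$ and $\log|\mathcal R|=HL_R$.

| Setting | Algorithm | Expert sample complexity | Interaction complexity |
|---|---|---|---|
| Tabular, deterministic expert | MB-TAIL [3] | $H^{3/2}\lvert\mathcal S\rvert/\varepsilon$ | $H^3\lvert\mathcal S\rvert^2\lvert\mathcal A\rvert/\varepsilon^2$ |
| Known deterministic transitions | Joshi et al. [5] | $H^2L_R(\varepsilon+\Delta)/\varepsilon^2$ | none |
| Low generalized eluder coefficient (GEC) | Model-based OPT-AIL [1] | $H^2L_R/\varepsilon^2$ | $(d_{\rm GEC}H+H^2)L_P/\varepsilon^2$ |
| Low eluder dimension | MB-AIL [4] | $H^2L_R/\varepsilon+H\sigma^2L_R/\varepsilon^2$ | variance-dependent |
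| Realizability only | **Theorem 1(a)** | $(H^{3/2}L_R+H^2L_P)/\varepsilon+H\Sigma L_R/\varepsilon^2$ | $H^3L_P/\varepsilon^2$ |
| Low all-policy GEC $d$ | **Theorem 1(b)** | $H^{3/2}L_R/\varepsilon+H\Sigma L_R/\varepsilon^2$ | $dHL_P/\varepsilon^2$ |

There are three contributions.

1. We introduce defensive-forecasting AIL (DF-AIL), in which the adversary tests variance-reduced returns at several scales.
2. We prove that DF-AIL attains the rate $H^{3/2}/\varepsilon$ for near-optimal experts with general function approximation. The expert may be stochastic and may break ties arbitrarily.
3. We prove lower bounds that identify the minimax expert sample complexity, up to logarithms, under both sets of assumptions in [1].

The results are statistical. DF-AIL is not computationally efficient.

## 2 Related Work

### 2.1 Adversarial Imitation Learning

The game between a policy and a reward goes back to [7]. The $H^{3/2}/\varepsilon$ bounds of [2, 3, 8] reduce variance by replaying a deterministic expert where its actions are known. Behavioral cloning has a $1/\varepsilon$ rate for deterministic experts in a known policy class [6].

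The closest results are [1], [4] and [5]. Joshi et al. [5] obtained a rate that adapts to $\Delta$ from a reward class alone, for contextual bandits and known deterministic transitions. We allow unknown stochastic transitions, and for per-step classes we gain a factor $\sqrt H$ even in their setting. Other recent fast rates concern a regularized duality gap [9] or a Kullback–Leibler risk [10]. The method of [11] queries the expert interactively. In online inverse linear optimization, Sakaue [12] uses weights at several scales to obtain regret of order the square root of the dimension, which is analogous to our $\sqrt H$ gain.

### 2.2 Function Approximation and Online Learning

The GEC is due to [13]. Exploring the disagreement within a likelihood confidence set follows [14]. Letting demonstrations guide exploration goes back to [15], and pessimism over likelihood confidence sets appears in [16].

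Our policy update is defensive forecasting [17], in a randomized form close to [18]. It uses the multiplicative update of [19] and the per-state exponential weights of [20]. Our control variate is of doubly robust type [21]. The tests use Maurey's sampling argument at several scales, as in [22]. The step that connects these tools is Lemma 4. It uses Burkholder's inequality [23] to bound the size of a variance-reduced return by the policy's suboptimality, while keeping that return a sum of bounded per-step terms.

## 3 Preliminary

### 3.1 Markov Decision Process

The horizon is $H\ge2$, the initial state is fixed, $\mathcal S$ is countable and $\mathcal A$ is finite. No bound depends on their sizes. Policies may be randomized and history-dependent. A model $P=(P_h)$ and a policy $\pi$ induce a law $\mathbb P^\pi_P$ on trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$, with expectation $\mathbb E^\pi_P$. The true model is $P^\star$.

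For a reward $r$ with $r_h\in[0,1]$, put $r(\tau)=\sum_hr_h(s_h,a_h)$, $V^\pi_r=\mathbb E^\pi_{P^\star}r$ and $V_r^\star=\max_\pi V_r^\pi$.

Let $D_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and let $D^\pi(P,P')$ be the total variation distance between $\mathbb P^\pi_P$ and $\mathbb P^\pi_{P'}$. Write $P(\tau)=\prod_{h<H}P_h(s_{h+1}|s_h,a_h)$. The policy cancels in likelihood ratios, so
$$D^\pi(P,P')=\mathbb E^\pi_P\,\psi_{P,P'},\qquad \psi_{P,P'}(\tau):=\big(1-P'(\tau)/P(\tau)\big)_+ ,\tag{1}$$
where $\psi_{P,P'}(\tau)=0$ if $P(\tau)=0$.

### 3.2 Imitation Learning

The learner receives independent trajectories of an expert $\pi^E$, plays $K$ episodes without seeing rewards, and outputs $\bar\pi$. Its imitation gap is $V^{\pi^E}_{r^{\rm true}}-V^{\bar\pi}_{r^{\rm true}}$. Define
$$\Delta_r=V_r^\star-V_r^{\pi^E},\qquad \sigma_r^2=\operatorname{Var}^{\pi^E}_{P^\star}r(\tau),\qquad \Sigma_r=\min\{H,\sqrt H\Delta_r,\sigma_r^2\}.$$
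We drop the subscript when $r=r^{\rm true}$.

### 3.3 AIL with General Function Approximation

As in [1], the learner knows product classes $\mathcal R=\prod_h\mathcal R_h$ and $\mathcal P=\prod_h\mathcal P_h$.

**Assumption 1 (Realizability).** $r^{\rm true}\in\mathcal R$ and $P^\star\in\mathcal P$.

Let $\mathcal N_\rho(\mathcal R_h)$ be the sup-norm covering number, and let $\mathcal N_\rho(\mathcal P_h;\log)$ be the same for log-probabilities. Given $N$, $K$ and $\delta\in(0,1]$, set
$$\iota=\log\frac{8HN}\delta,\qquad \rho=\frac1{4H(N+K)},$$
$$L_R=\iota+\max_h\log\mathcal N_\rho(\mathcal R_h),\qquad L_P=\iota+\max_h\log\mathcal N_\rho(\mathcal P_h;\log).$$
Note that $\iota>2$. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le C\iota^Cy$.

The bounds of [1] also involve $d_{\rm GEC}$. This is the least $d$ such that, for all rewards $r^k\in\mathcal R$, hypotheses $f^k$ with greedy policies $\pi^k$, and $\eta>0$,
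$$\sum_{k\le K}\big(V(f^k;r^k)-V^{\pi^k}_{r^k}\big)\le\frac\eta2\sum_{k\le K}\sum_{i<k}\mathbb E^{\pi^i}_{P^\star}\sum_h\ell_h^k(s_h,a_h)+\frac d{2\eta}+\sqrt{dHK}.\tag{2}$$
Here $V(f^k;r^k)$ is the optimal value predicted by $f^k$. The definition in [1] allows an extra slack term, which can only lower the coefficient.

In the model-based case, $f^k\in\mathcal P$ and $\ell^k_h$ is the squared Hellinger error of its $h$-th kernel. In the model-free case, $f^k$ lies in a class $\mathcal Q=\prod_h\mathcal Q_h$ and $\ell_h^k$ is its squared Bellman residual. That class must contain the optimal Q-function, and be closed under the Bellman operator, for every $r\in\mathcal R$.

## 4 Defensive-Forecasting Adversarial Imitation Learning

### 4.1 Algorithm Description

DF-AIL uses two independent sets $\mathcal D_1,\mathcal D_2$ of $N$ demonstrations each. It first replaces every $\mathcal R_h$ and $\mathcal P_h$ by a minimal $\rho$-cover. It then learns a model, builds a family of tests, and learns a policy that passes them.

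#### 4.1.1 Model Learning

For a set $\mathcal D$ of trajectories, let $\mathcal C(\mathcal D)$ consist of the $P\in\mathcal P$ such that, for every $h$, the log-likelihood of $P_h$ on the step-$h$ transitions is within $2L_P$ of its maximum over $\mathcal P_h$. This stage returns a model $\widehat P$ and an error level $\kappa\in[0,1]$ in one of two ways.

**Option (a): exploration guided by demonstrations.** Choose $\pi^e$ to maximize, up to $1/N$,
$$\min_{P\in\mathcal C(\mathcal D_1),\,P'\in\mathcal P}\big[4D^\pi(P,P')-\mathbb E_{\mathcal D_1}\psi_{P,P'}\big],\tag{3}$$
where $\mathbb E_{\mathcal D_1}$ is the empirical mean. Run $\pi^e$ for $K$ episodes and take any $\widehat P$ in their confidence set. Put $\kappa=\min\{1,\,42HL_P/N+16\sqrt{HL_P/K}\}$.

**Option (b): exploration by disagreement.** Let $\mathcal C_k$ be the confidence set of the first $k-1$ episodes. In episode $k$, run a policy attaining $\kappa_k=\max_\pi\max_{P,P'\in\mathcal C_k}D^\pi(P,P')$. Return $\kappa=\min_k\kappa_k$ and any $\widehat P$ in a set $\mathcal C_k$ attaining this minimum.

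From now on, $\widehat{\mathbb E}^\pi$ stands for $\mathbb E^\pi_{\widehat P}$.

#### 4.1.2 Reward Tests

Fix a policy $\pi$ and a bounded function $X$ of the trajectory. Let $V_t$ be the expectation of $X$ when the prefix $(s_1,a_1,\dots,s_t)$ is continued by $\pi$ in $\widehat P$. Define $Q_t$ in the same way for the prefix ending in $a_t$. Telescoping gives
$$X=\widehat{\mathbb E}^\pi X+\mathsf A^\pi X+Z_{H-1},\qquad \mathsf A^\pi X:=\sum_{t=1}^H(Q_t-V_t),\qquad Z_t:=\sum_{i=1}^t(V_{i+1}-Q_i).\tag{4}$$
The operator $\mathsf A^\pi$ is linear. The process $Z$ collects the transition noise. In $\widehat P$ and under *any* policy, its $i$-th increment has mean zero given the prefix ending in $a_i$.

Take $X=r_h(s_h,a_h)$. Let $T$ be the first $t$ with $|Z_t|>6\iota$, or $H-1$ if there is none. The *corrected reward* is
$$u_{h,r_h}(\pi,\tau)=X-\widehat{\mathbb E}^\pi X-Z_T .$$
Let $\mathcal U$ consist of all corrected rewards and all functions $r_h(s_h,a_h)-\omega$ with $\omega\in\{0,1/N,\dots,1\}$, over $h\in[H]$ and $r_h\in\mathcal R_h$. Then $|\mathcal U|\le e^{L_R}$, and $|u|\le7\iota$ for all $u\in\mathcal U$.

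We test sums of $H$ members of $\mathcal U$ through subsampled approximations. Put $J=\lceil\log_2H\rceil$, $\alpha_j=14\iota^{3/2}H2^{-j/2}$ and $S_\alpha(y)=\operatorname{sign}(y)(|y|-\alpha)_+$. Define
$$\Phi_0=\{0\},\qquad \Phi_j=\Big\{S_{\alpha_j}\Big(\frac H{2^j}\sum_{i=1}^{2^j}u_i\Big)\Big\}\ \ (0<j<J),\qquad \Phi_J=\Big\{\sum_{i=1}^Hu_i\Big\},$$
where the $u_i$ range over $\mathcal U$. The tests are
$$\Psi_0=\{\psi_{\widehat P,P}:P\in\mathcal P\},\qquad \Psi_j=\Big\{\operatorname{clip}_{[-1,1]}\frac{\phi-\phi'}{2\alpha_{j-1}}:\phi\in\Phi_j,\ \phi'\in\Phi_{j-1}\Big\}\quad(1\le j\le J).$$
With $c_j=\iota+\log|\Psi_j|$, we have $c_0\le HL_P$ and $c_j\le2^{j+1}L_R$ for $j\ge1$.

#### 4.1.3 Policy Update via Defensive Forecasting

A *bet* is a triple $b=(j,\psi,\eta)$, where $\psi$ is a member of $\Psi_j$ or the square of one, and $\eta\in\{\pm2^{-i}/8:0\le i\le\lceil\log_2N\rceil\}$. Its prior weight $w_b$ is obtained by choosing $j$, then $\psi$, then $\eta$ uniformly. Thus $w_b\ge1/(4HN|\Psi_j|)\ge e^{-c_j}$. Its payoff is
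$$x_b(\pi,\tau)=\eta\big(\psi(\pi,\tau)-\widehat{\mathbb E}^\pi\psi(\pi,\cdot)\big)-2|\eta|\kappa\ \in[-\tfrac12,\tfrac12].$$

**Algorithm 1 (DF-AIL).** Compute $(\widehat P,\kappa)$. For $n=1,\dots,N$:

1. Form the distribution $p_n(b)\propto w_b\prod_{i<n}(1+x_b(\pi^i,\tau^i))$ and the discriminator $G_n=\sum_{b=(j,\psi,\eta)}p_n(b)\,\eta\,\psi$.
2. Find a finitely supported distribution $q_n$ over policies such that
$$\mathbb E_{\pi\sim q_n}\big[\widehat{\mathbb E}^{\pi'}G_n(\pi,\cdot)-\widehat{\mathbb E}^\pi G_n(\pi,\cdot)\big]\le1/N\quad\text{for every policy }\pi'.\tag{5}$$
3. Draw $\pi^n\sim q_n$, and then read the $n$-th trajectory $\tau^n$ of $\mathcal D_2$.

Output the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^N$.

Appendix A.5 constructs $q_n$. The construction uses only $\widehat P$ and needs no further interaction.

### 4.2 Theoretical Analysis

Option (a) needs only realizability. Option (b) uses the following condition.

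**Assumption 2 (All-policy GEC).** There is a number $d$ with the following property. Let $\beta\ge1$, let $P^1,\dots,P^K\in\mathcal P$, and let $\pi^1,\dots,\pi^K$ be any policies. If
$$\sum_{i<k}\mathbb E^{\pi^i}_{P^\star}D_H^2\big(P^k_h(\cdot|s_h,a_h),P^\star_h(\cdot|s_h,a_h)\big)\le\beta\quad\text{for all }k\le K,\ h<H,$$
then $H\sum_kD^{\pi^k}(P^k,P^\star)\le\sqrt{dH\beta K}$.

**Remark 1.** If (2) holds for the value prediction errors of all policies and all trajectory rewards in $[0,H]$, then Assumption 2 holds with $d=4d_{\rm GEC}$. It also follows from a bounded Hellinger eluder dimension, the type of condition used in [4] (Lemma 8).

**Theorem 1 (Complexity analysis of DF-AIL).** Under Assumption 1, with probability at least $1-\delta$, simultaneously for all $r\in\mathcal R$,
$$\big|V_r^{\pi^E}-V_r^{\bar\pi}\big|\lesssim\sqrt{\frac{HL_R\Sigma_r}N}+\frac{H^{3/2}L_R}N+\mathcal E ,$$
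where

- **(a)** $\mathcal E=H^2L_P/N+\sqrt{H^3L_P/K}$ with Option (a);
- **(b)** $\mathcal E=\sqrt{dHL_P/K}$ with Option (b), if Assumption 2 also holds.

**Remark 2.** Solving for $N$ and $K$ gives Table 1. The algorithm does not need $\Delta$, $\sigma^2$ or $d$. For $\varepsilon\le1$, the expert sample complexity in (b) never exceeds that of OPT-AIL, up to logarithms. It is smaller by a factor $\sqrt H/\varepsilon$ when $\Delta\le\varepsilon$. Part (a) gives a $1/\varepsilon$ rate for such experts under fewer assumptions than [1], since it needs neither a GEC bound nor a no-regret reward oracle.

The first two terms are optimal as functions of $H,L_R,\Delta,N$.

**Theorem 2 (Lower bound with known transitions).** Let $H\ge3$, $\Delta\ge0$, and let $M$ be an integer with $C\log(2N)\le\log M\le N/H$. There are a known two-action MDP and a class with $|\mathcal R_h|\le M$ with the following property. For every algorithm using $N$ demonstrations, some $r^{\rm true}\in\mathcal R$ and some deterministic expert of suboptimality at most $\Delta$ force, with probability at least $1/2$, an imitation gap of at least
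$$c\left(\sqrt{\frac{H\min\{H,\sqrt H\Delta\}\log M}N}+\frac{H^{3/2}\log M}N\right).$$

Thus determinism of the expert, which gives the fast rate in the tabular case, does not suffice here. The next result shows that Assumption 2 cannot be weakened to (2).

**Theorem 3 (Lower bounds under the assumptions of OPT-AIL).** Let $H\ge8$, $1\le m\le N$, $K\ge1$ and $\ell=\log(HNK)$. In each case below there is a family of instances with $|\mathcal R_h|\le2^m$ and an optimal expert. Every algorithm using $N$ demonstrations and $K$ episodes incurs the stated gap on some instance with probability at least $1/8$.

- **(i) Model-based.** For any $\ell_P\ge C\ell^2$, Assumption 1 holds with $\log|\mathcal P_h|\le\ell_P$, and $d_{\rm GEC}=0$ under a fixed tie-breaking rule. The gap is at least $c\min\{H\sqrt{m/N},\ H^2\ell_P/(N\ell)\}$.
- **(ii) Model-free.** There is a realizable, Bellman-complete class with $\log\mathcal N_\rho(\mathcal Q_h)\le Cm\log(H/\rho)$ and $d_{\rm GEC}\le CmH^2\ell$. The gap is at least $cH\sqrt{m/N}$.

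**Remark 3.** Consider the parameter range of Theorems 2 and 3, with $K$ large enough that the interaction terms are of lower order. Up to logarithms in $H,N,K$, the minimax gap under the model-based assumptions of [1] is
$$\min\left\{H\sqrt{\frac{L_R}N},\ \ \sqrt{\frac{H^{3/2}L_R\Delta}N}+\frac{H^{3/2}L_R+H^2L_P}N\right\}.$$
OPT-AIL attains the first expression when its optimization errors are negligible, and DF-AIL attains the second. Under the model-free assumptions, the first expression cannot be improved even when $\Delta=0$.

All proofs are in Appendix A.

## 5 Conclusion

With general function approximation, the rate $H^{3/2}/\varepsilon$ is attainable and optimal when the expert is near-optimal and the model can be explored. If only greedy policies are controlled, the transition class enters the fast rate, and Bellman completeness alone permits no fast rate.

Two questions remain open. One is whether an efficient algorithm attains these bounds. The other is the optimal interaction complexity: we prove no lower bound for it, and the variance-dependent bound of [4] can be smaller than ours.

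## Appendix A: Omitted Proof

### A.1 Proof of Theorem 1

We first assume that $P^\star$ and $r$ belong to the finite covers used by the algorithm, and prove the bound with failure probability $\delta/2$. Lemmas 1–4 are stated under this assumption and proved in A.4–A.7.

**Lemma 1 (Model error).** With probability at least $1-3\delta/8$, we have $D^{\pi^E}(\widehat P,P^\star)\le\kappa$. With Option (b) and Assumption 2, on the same event, $D^\pi(\widehat P,P^\star)\le\kappa$ for all $\pi$, and $H\kappa\le4\sqrt{dHL_P/K}$.

Condition on an outcome of the model stage in this event. For a function $f(\pi,\tau)$, define its expert and learner averages
$$\mu f=\frac1N\sum_n\mathbb E^{\pi^E}_{P^\star}f(\pi^n,\cdot),\qquad \nu f=\frac1N\sum_n\widehat{\mathbb E}^{\pi^n}f(\pi^n,\cdot).$$

**Lemma 2 (Test error).** With probability at least $1-\delta/8$, for all $j$ and all $\psi\in\Psi_j$,
$$|(\mu-\nu)\psi|\le C\Big(\sqrt{\min\{\mu\psi^2,\nu\psi^2\}\,c_j/N}+c_j/N+\kappa\Big).$$

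**Lemma 3 (Error on sums).** On the event of Lemma 2, every $f\in\Phi_J$ satisfies
$$|(\mu-\nu)f|\lesssim\sqrt{\frac{HL_R}N\min\big\{H,\ \sqrt H\,\nu|f|,\ \mu f^2\big\}}+\frac{H^{3/2}L_R}N+H\kappa .$$

**Lemma 4 (Corrected return).** Let $f_r=\sum_hu_{h,r_h}$. For all policies $\pi,\pi'$,
$$\widehat{\mathbb E}^{\pi'}f_r(\pi,\cdot)=\widehat{\mathbb E}^{\pi'}r-\widehat{\mathbb E}^\pi r,\qquad \widehat{\mathbb E}^\pi|f_r(\pi,\cdot)|\lesssim V_r^\star-V_r^\pi+HD^\pi(\widehat P,P^\star)+\frac1N .$$

**Model error on the learner's policies.** Let $\bar\kappa=\frac1N\sum_nD^{\pi^n}(\widehat P,P^\star)$. With Option (b), $\bar\kappa\le\kappa$.

With Option (a), take $\psi=\psi_{\widehat P,P^\star}\in\Psi_0$, so that $\bar\kappa=\nu\psi$ by (1). Since $P^\star(\tau)\le\widehat P(\tau)$ wherever $\psi>0$, we have
$$\mu\psi^2\le\mu\psi\le\widehat{\mathbb E}^{\pi^E}\psi\le\kappa.$$
Lemma 2 gives $\bar\kappa\le C(\kappa+HL_P/N)$. Under either option, therefore, $H(\kappa+\bar\kappa)\le C\mathcal E$.

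**The imitation gap.** Put $\Gamma=|V_r^{\pi^E}-V_r^{\bar\pi}|$ and $G=H^{3/2}L_R/N$.

First choose $\omega$ in the grid with $|H\omega-V_r^{\pi^E}|\le H/N$, and apply Lemma 3 to $f=r(\tau)-H\omega$. Here $\Gamma\le|(\mu-\nu)f|+H\bar\kappa$ and $\mu f^2\le\sigma_r^2+H^2/N^2$. Hence
$$\Gamma\lesssim\sqrt{HL_R\min\{H,\sigma_r^2\}/N}+G+\mathcal E.\tag{6}$$

Next take $f=f_r$. Lemma 4 and $|f_r|\le7\iota H$ give
$$\nu f_r=0,\qquad \Gamma\le|\mu f_r|+(14\iota+1)H\kappa+H\bar\kappa,\qquad \nu|f_r|\lesssim\Delta_r+\Gamma+\mathcal E+1/N.$$
By Lemma 3,
$$\Gamma\lesssim\sqrt{G(\Delta_r+\Gamma+\mathcal E+1/N)}+G+\mathcal E.$$
The AM–GM inequality absorbs $\Gamma$ on the right and yields $\Gamma\lesssim\sqrt{G\Delta_r}+G+\mathcal E$. Together with (6), this is the claimed bound.

**General classes.** Let $P'$ be a member of the cover within $\rho$ of $P^\star$. The experiment contains at most $H(2N+K)$ transitions. Every event is therefore at most $e^{\rho H(2N+K)}<2$ times as likely under $P^\star$ as under $P'$. So the bound just proved for the environment $P'$ holds with probability at least $1-\delta$ in the true experiment.

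For all $\pi$ we have $D^\pi(P',P^\star)\le\rho H\le1/N$. Replacing $(P^\star,r)$ by their representatives in the covers changes values and $\Delta_r$ by $O(H/N)$, and $\sigma_r^2$ by $O(H^2/N)$. These changes add $O(G)$ to the bound.

Finally, Lemma 1 invokes Assumption 2 with $\beta=4L_P$, now relative to $P'$. We have $D_H^2(P_h^k,P_h^\star)\le2D_H^2(P_h^k,P_h')+4\rho$ and $\mathbb P^\pi_{P^\star}\le2\mathbb P^\pi_{P'}$. The premise thus holds relative to $P^\star$ with $\beta=17L_P$. This gives $H\kappa\le C(\sqrt{dHL_P/K}+H/N)$, which suffices. ∎

### A.2 Proof of Theorem 2

**The instance.** Let $n=H-2$ and $L=\log M$. The first transition draws a matrix $x$. With probability $p$ it is uniform on $\{\pm1\}^{n\times M}$, and otherwise it is zero. At step 2 the agent chooses $b\in\{\pm1\}$ and enters the absorbing state $(x,b)$.

The first two rewards are zero, and the reward at step $j+2$ is $(1+bx_{j,\theta_j})/2$, where $\theta$ is uniform on $[M]^n$. The expert takes a fixed action except at step 2 with $x\ne0$.

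Put $w(x)=\sum_jx_{j,\theta_j}$, and let $\mathbb E_x$ denote expectation over a uniform sign matrix. Then $\mathbb E_xw^2=n$ and $\mathbb E_xw^4\le3n^2$. A policy with mean action $m(x)$ has value $\frac n2+\frac p2\mathbb E_x[mw]$.

**The learner's value.** Let $\lambda_j$ be the posterior of $\theta_j$ given the demonstrations, and put
$$\chi=\frac1n\sum_j\mathbb E\|\lambda_j\|_2^2=\frac1n\sum_j\mathbb E\lambda_j(\theta_j).$$
Given the demonstrations, the learner's mean action $\widehat m$ is independent of $\theta$. Its coefficients $c_{j,i}=\mathbb E_x[\widehat m\,x_{j,i}]$ satisfy $\sum_{j,i}c_{j,i}^2\le1$ by Bessel's inequality. Hence
$$\mathbb E\big|\mathbb E_x[\widehat mw]\big|\le\mathbb E\sum_{j,i}\lambda_j(i)|c_{j,i}|\le\sqrt{n\chi}.$$
By Markov's inequality, with probability at least $3/4$,
$$\mathbb E_x[\widehat mw]\le4\sqrt{n\chi}.\tag{7}$$

**The $1/N$ term.** Take $p=nL/(400N)$ and the optimal expert $b=\operatorname{sign}w(x)$, with $\operatorname{sign}0=1$. By Hölder's inequality, $\mathbb E_x|w|\ge\sqrt{n/3}$.

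Each nonzero context reveals at most one bit, so the mutual information between $\theta$ and the data is at most $Np$. Since the $\theta_j$ are independent, their individual mutual informations with the data sum to at most $Np$. Fano's inequality, applied to a posterior sample of each $\theta_j$, gives
$$\chi\le(Np/n+1)/L\le1/200$$
when $C$ is large. By (7), the gap is at least $p\sqrt n/8\ge cH^{3/2}L/N$.

**The square-root term.** Take $p=\min\{1,\Delta/\sqrt H\}$, so that the term equals $H\sqrt{pL/N}$. We may assume $p\ge HL/N$, since otherwise the previous term dominates. Every policy has suboptimality at most $p\sqrt n\le\Delta$.

Put $\gamma^2=nL/(8Np)\in[1/(8N),1/8]$. Consider first the stochastic expert with $m=\gamma\sin(w/\sqrt n)$. Since $z\sin z\ge z^2-z^4/6$, it has $\mathbb E_x[mw]\ge\gamma\sqrt n/2$.

Fix $j$ and condition on the other coordinates of $\theta$. Let $\mathbb E_0$ refer to the expert that omits the $j$-th summand of $w$. Let $\Lambda_i$ be the likelihood ratio of the data under $\theta_j=i$ against this expert. The two mean actions differ by at most $\gamma/\sqrt n$. So the chi-squared divergence per demonstration is at most $2p\gamma^2/n$, and $\mathbb E_0\Lambda_i^2\le\sqrt M$. By Cauchy–Schwarz, the conditional expectation of $\lambda_j(\theta_j)$ is
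$$\frac1M\sum_i\mathbb E_0[\Lambda_i\lambda_j(i)]\le\frac1M\Big(\sum_i\mathbb E_0\Lambda_i^2\Big)^{1/2}\le M^{-1/4}.$$
For large $C$ this gives $\chi\le\gamma^2/256$. By (7), the gap is at least $p\gamma\sqrt n/8\ge cH\sqrt{pL/N}$ with probability at least $3/4$.

To make this expert deterministic, append to $x$ an independent uniform tag in $[T]$. Draw the expert's action once, independently, for each pair of matrix and tag. The joint law of $\theta$ and the data changes by at most $N^2/T$ in total variation. The expert's value keeps its mean and has variance at most $n^2/T$. For large $T$, half the gap persists with probability at least $1/2$. Averaging over the prior yields a fixed instance. ∎

### A.3 Proof of Theorem 3

**Common structure.** Let $\theta$ be uniform on $\{\pm1\}^m$. The first transition draws $l$ uniformly from $[m]$, and $l$ remains part of the state. By step $\lceil H/2\rceil+1$ the episode enters an absorbing state $(l,y)$ with $y=\pm1$. The reward is $(1+\theta_ly)/2$ in the last $\lfloor H/2\rfloor$ steps and zero before. Varying $\theta$ gives $\mathcal R_h$.

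For a parameter $\gamma\le\frac1{10}\sqrt{m/N}$, put $\xi=1/(64(K+8/\gamma))$. Let $A$ be the least power of two that is at least $2(N+1)^2/\xi$. An action consists of a key $k\in[A]$ and a sign $b$. At most once per episode, the agent meets a random state that has an unknown correct key. The *disabled* environment treats every key as wrong.

Both constructions below have three properties.

1. The expert is optimal and has $\mathbb E[y|l]=\gamma\theta_l$.
2. The disabled environment does not depend on the unknown parameters, and in it every policy has $|\mathbb E[y|l]|\le\gamma$. The keyed state of each episode can be drawn in advance.
3. The correct key of any fixed keyed state is uniform. Given this key, the law of $\theta$ and the demonstrations is within total variation $\xi$ of a fixed *ideal* law. Under the ideal law, the demonstrations can be generated from $N$ i.i.d. pairs $(l,y)$ with $\mathbb E[y|l]=\gamma\theta_l$, together with independent randomness.

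We show that these properties force a gap of at least $cH\gamma$. Run the learner with real demonstrations in the disabled environment. By properties 2 and 3, any given episode uses a correct key with probability at most $1/A+\xi\le2\xi$. This also applies to an episode of the output policy. So, except with probability $2K\xi+16\xi/\gamma$, the run can be coupled to equal the real run, and its output uses a correct key with probability at most $\gamma/8$.

In the disabled environment the output has $\mathbb E[y|l]=\gamma z_l$ with $|z_l|\le1$. Under the ideal law, the two values of $\theta_l$ give data laws with Kullback–Leibler divergence at most $3N\gamma^2/m$. Pinsker's inequality gives $\mathbb E[\theta_lz_l]\le1/8$. Markov's inequality applied to $1+\frac1m\sum_l\theta_lz_l$ then shows that $\frac1m\sum_l\theta_lz_l\le1/2$ with probability at least $1/4$.

Consequently, with probability at least $\frac14-\xi-2K\xi-16\xi/\gamma\ge\frac18$, the output has $\mathbb E[\theta_ly]\le\gamma/2+\gamma/4$ in the real environment. Its gap is at least $\lfloor H/2\rfloor\gamma/8$.

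**Construction for (i).** Let $\gamma$ be the largest power of two not exceeding $c_0\min\{\sqrt{m/N},H\ell_P/(N\ell)\}$, for a small constant $c_0$. Put
$$T=\lceil H/2\rceil-2\ge H/4,\qquad q=2A/\gamma,\qquad n=\lceil4eN\gamma/T+\log_2(2H/\xi)\rceil .$$
Identify the field $\mathbb F_q$ with $[1/\gamma]\times[A]\times\{\pm1\}$. For each $t\in\{3,\dots,T+2\}$, independently draw a uniform polynomial $F_t$ of degree at most $n$ over $\mathbb F_q$. Write $F_t(x)=(i_t(x),k_t(x),\zeta_t(x))$.

At step 2, an action $(1,b)$ produces $y$ with mean $\gamma b$. Every other action draws a uniform triple $(t,x,i)$, with $x\in\mathbb F_q$ and $i\in[1/\gamma]$, and the episode waits until step $t$. Call the triple *special* if $i=i_t(x)$. This has probability exactly $\gamma$. At step $t$, the action $(k,b)$ produces $y=b\zeta_t(x)$ if the triple is special and $k=k_t(x)$. Otherwise $y$ is uniform.

The class $\mathcal P_t$ is indexed by $F_t$, and the other kernels are known. Since $\log q$ and $\log(H/\xi)$ are $O(\ell+\log(1/c_0))$, we have $\log|\mathcal P_t|\le(n+1)\log q\le\ell_P$ once $c_0$ is small and $C$ is large.

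In every model, all policies have $|\mathbb E[y|l]|\le\gamma$. For any reward in $\mathcal R$, or in its convex hull, some action $(1,b)$ is therefore optimal at step 2. If ties are broken in favor of these actions, all value predictions are exact, so $d_{\rm GEC}=0$.

The expert takes the other branch. It plays $(k_t(x),\theta_l\zeta_t(x))$ at special triples and a uniform action elsewhere. Properties 1 and 2 hold by construction.

For property 3, fix a keyed state and condition on the polynomial's value there. Except with probability $\xi/2$, its point $x$ and the $N$ points in the demonstrations are distinct. Condition on the demonstrations' triples. Attach to each the variable $(k_t(x),\zeta_t(x))$ if it is special, and $\emptyset$ otherwise.

These variables are independent across different $t$, and the $N_t$ variables for a given $t$ are $n$-wise independent. By Lemma 7, their expected distance from full independence is at most
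$$\sum_t(2\gamma)^n\,\mathbb E\binom{N_t}n\le T\Big(\frac{2eN\gamma}{nT}\Big)^n\le\xi/2 .$$
Under full independence, the triple and the expert's action are uniform and independent of $(l,y)$. This proves property 3.

**Construction for (ii).** Put $\gamma=\frac1{10}\sqrt{m/N}$ and identify keys with $\mathbb F_A$. Independently draw a uniform polynomial $F$ of degree at most $N$ and a uniform $\zeta\in\{\pm1\}^m$.

The state at step 2 is $(l,x)$, with $x$ uniform in $\mathbb F_A$. The key $F(x)$ leads to $(l,\mathrm{in})$, and all other keys lead to $(l,\mathrm{out})$. At step 3, the sign $b$ produces $y$ with mean $\gamma\zeta_lb$ from $(l,\mathrm{in})$, and with mean $\gamma b$ from $(l,\mathrm{out})$. The expert plays $F(x)$ and then $b=\theta_l\zeta_l$.

Properties 1 and 2 hold by construction. Property 3 holds because $F$ is $(N+1)$-wise independent, the points collide with probability at most $\xi$, and the vector $(\theta_l\zeta_l)_l$ is independent of $\theta$.

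Let $\mathcal Q_h$ consist of the following functions on the step-$h$ states, with values in $[0,H-h+1]$:

- for $h=1$, constants;
- for $h=2$, functions of $l$;
- for $h=3$, functions equal to $v(l,b)$ at $(l,\mathrm{out})$ and to $v(l,\zeta'_lb)$ at $(l,\mathrm{in})$, for some $v$ and some $\zeta'\in\{\pm1\}^m$;
- for $h\ge4$, functions of $(l,y)$.

Each member of $\mathcal Q_3$ has the same maximum at $(l,\mathrm{in})$ and $(l,\mathrm{out})$. Hence $\mathcal Q$ is Bellman complete, and so realizable, for all rewards in the convex hull of $\mathcal R$. Each $\mathcal Q_h$ has at most $2m$ real parameters and $m$ signs, which gives the covering bound.

It remains to check (2). Its left side equals $\sum_{k,h}\mathbb E^{\pi^k}_{P^\star}e_h^k$, where the Bellman residual $e_h^k$ depends only on a label with at most $4m$ values. Fix a step and a label. Let $p_k$ be its probability under $\pi^k$, let $e_k$ be its residual, and put $n_k=\sum_{i<k}p_i$.

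Terms with $n_k<1$ contribute at most $2H$ in total. For the others,
$$p_k|e_k|\le\frac\eta2n_ke_k^2+\frac{p_k^2}{2\eta n_k},\qquad \sum_{k:\,n_k\ge1}\frac{p_k^2}{n_k}\le2\log K .$$
Sum over steps and labels. Since the left side of (2) is also at most $HK$, the additive term $8mH^2$ can be replaced by $\min\{8mH^2,HK\}\le\sqrt{8mH^3K}$. Thus $d_{\rm GEC}\le8mH\max\{H,\log K\}$. ∎

### A.4 Proof of Lemma 1

**Option (a).** Put $\lambda=HL_P/N$. For $\psi\in[0,1]$, we have $\mathbb Ee^\psi\le e^{2\mathbb E\psi}$ and $\mathbb Ee^{-\psi}\le e^{-\mathbb E\psi/2}$. By a union bound, with probability at least $1-\delta/8$, every $\psi=\psi_{P,P'}$ satisfies
$$\mathbb E_{\mathcal D_1}\psi\le2\mathbb E^{\pi^E}_{P^\star}\psi+2\lambda,\qquad \mathbb E^{\pi^E}_{P^\star}\psi\le2\mathbb E_{\mathcal D_1}\psi+4\lambda.\tag{8}$$
Apply Lemma 6 to $\mathcal D_1$ and to the online episodes, at a further cost $\delta/4$.

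For $P\in\mathcal C(\mathcal D_1)$, Lemma 6 gives $D_H^2(\mathbb P_P^{\pi^E},\mathbb P_{P^\star}^{\pi^E})\le4\lambda$. The triangle inequality in $\ell_2$ gives $|\sqrt{\mathbb E_p\psi}-\sqrt{\mathbb E_q\psi}|\le D_H(p,q)$. With (1), this yields
$$\mathbb E^{\pi^E}_{P^\star}\psi_{P,P'}\le2D^{\pi^E}(P,P')+8\lambda.$$
By (8), the objective (3) is at least $-18\lambda$ at $\pi^E$, and hence at least $-19\lambda$ at $\pi^e$. Take $(P,P')=(P^\star,\widehat P)$ and use (8) again:
$$D^{\pi^E}(P^\star,\widehat P)\le2\mathbb E_{\mathcal D_1}\psi_{P^\star,\widehat P}+4\lambda\le8D^{\pi^e}(P^\star,\widehat P)+42\lambda .$$
Total variation is at most $D_H$, so Lemma 6 gives $D^{\pi^e}(P^\star,\widehat P)\le2\sqrt{HL_P/K}$.

**Option (b).** On the event of Lemma 6, $P^\star\in\mathcal C_k$ for all $k$. Hence $D^\pi(\widehat P,P^\star)\le\kappa$ for all $\pi$. Let $\pi_k$ be the policy run in episode $k$. By the triangle inequality, some $P^k\in\mathcal C_k$ has $\kappa_k\le2D^{\pi_k}(P^k,P^\star)$. Assumption 2 with $\beta=4L_P$ gives $HK\kappa\le4\sqrt{dHL_PK}$. ∎

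### A.5 Proof of Lemma 2

**Existence of $q_n$.** Run exponential weights over $\mathcal A$ separately at every prefix, for $I$ rounds. In round $i$ the current distributions define a policy $\pi_i$. The gains are the values $Q_t$ in (4) for the policy $\pi_i$ and the function $X=G_n(\pi_i,\cdot)$. They lie in $[-1,1]$, so the regret at each prefix is at most $\sqrt{2I\log|\mathcal A|}$. By (4), for every $\pi'$,
$$\sum_{i\le I}\big[\widehat{\mathbb E}^{\pi'}G_n(\pi_i,\cdot)-\widehat{\mathbb E}^{\pi_i}G_n(\pi_i,\cdot)\big]=\widehat{\mathbb E}^{\pi'}\sum_{i\le I}\mathsf A^{\pi_i}G_n(\pi_i,\cdot)\le H\sqrt{2I\log|\mathcal A|}.$$
For large $I$, the uniform distribution on $\pi_1,\dots,\pi_I$ satisfies (5).

**Bounding each bet.** Write $x_{b,n}=x_b(\pi^n,\tau^n)$ and $W_n=\sum_bw_b\prod_{i\le n}(1+x_{b,i})$. Replacing $P^\star$ by $\widehat P$ changes the expert's expectation of a test by at most $2\kappa$. The penalty in $x_b$ cancels this change. So (5), with $\pi'=\pi^E$, gives
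$$\mathbb E[W_n\mid\text{rounds before }n]\le(1+1/N)W_{n-1}.$$
Thus $\mathbb EW_N\le e$. With probability at least $1-e^{-\iota}$, every bet satisfies
$$\sum_n\log(1+x_{b,n})\le1+\iota+c_j.\tag{9}$$

Let $\mathbb E_n$ condition on the earlier rounds and on $\pi^n$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the product
$$\prod_n(1+x_{b,n})^{-1}\exp\big(\mathbb E_nx_{b,n}-2\mathbb E_nx_{b,n}^2\big)$$
has expectation at most one. Apply Markov's inequality with failure probability $w_be^{-\iota}$ for each bet, and combine with (9). With probability at least $1-2e^{-\iota}\ge1-\delta/8$, every bet satisfies
$$\sum_n\big(\mathbb E_nx_{b,n}-2\mathbb E_nx_{b,n}^2\big)\le5c_j .$$

Put $v=\mu\psi^2+\nu\psi^2\le2$. We have $\frac1N\sum_n\mathbb E_nx_{b,n}^2\le3\eta^2(v+4\kappa^2)$. Using both signs of $\eta$,
$$|(\mu-\nu)\psi|\le5\kappa+6|\eta|v+\frac{5c_j}{N|\eta|}.$$
The grid contains a value within a factor two of $\min\{1/8,\sqrt{c_j/(Nv)}\}$. Therefore
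$$|(\mu-\nu)\psi|\le C\big(\sqrt{vc_j/N}+c_j/N+\kappa\big).\tag{10}$$

For $\psi\in\Psi_j$, apply (10) also to $\psi^2$. Since $\psi^4\le\psi^2$, it gives $|\mu\psi^2-\nu\psi^2|\le v/2+C(c_j/N+\kappa)$. Hence
$$v\le4\min\{\mu\psi^2,\nu\psi^2\}+C(c_j/N+\kappa).$$
Substituting this in (10) proves the lemma. ∎

### A.6 Proof of Lemma 3

Let $f=\sum_{h=1}^Hu_h$. For the analysis only, draw $h_1,h_2,\dots$ independently and uniformly from $[H]$, and write $\mathbf E$ for expectation over these draws. Put $\phi_0=0$, $\phi_J=f$ and
$$y_j=\frac H{2^j}\sum_{i\le2^j}u_{h_i},\qquad \phi_j=S_{\alpha_j}(y_j)\qquad(0<j<J).$$
Let $\psi_j\in\Psi_j$ be the test built from $\phi_j$ and $\phi_{j-1}$.

Fix a point $(\pi,\tau)$. By Hoeffding's inequality, $|y_j-f|\le\alpha_j$ for all $0<j<J$ with probability at least $1-2Je^{-2\iota}\ge1-1/N$. The number $S_\alpha(y)$ is the point of $[y-\alpha,y+\alpha]$ nearest to zero. On this event, each $\phi_j$ therefore lies between $0$ and $f$, and within $2\alpha_j$ of $f$. The same is true for $j=0$ and $j=J$. Hence
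$$|\phi_j-\phi_{j-1}|\le\min\{|f|,2\alpha_{j-1}\}.$$
No clipping occurs, and $f=\sum_j2\alpha_{j-1}\psi_j$. Accounting for the complementary event, at every point
$$\Big|f-\mathbf E\sum_j2\alpha_{j-1}\psi_j\Big|\lesssim\frac HN,\qquad 4\alpha_{j-1}^2\,\mathbf E\psi_j^2\le\min\{f^2,4\alpha_{j-1}^2\}+\frac{4\alpha_{j-1}^2}N .$$

Lemma 2 holds for every realization of the $\psi_j$. Averaging it with Jensen's inequality, and using $c_j\le2^{j+1}L_R$, gives
$$|(\mu-\nu)f|\lesssim\sum_{j=1}^J\left[\sqrt{\frac{2^jL_R}N\min\{\alpha_j^2,\ \alpha_j\nu|f|,\ \mu f^2\}}+\frac{\alpha_j2^jL_R}N+\alpha_j\kappa\right].$$
Since $\alpha_j\lesssim H2^{-j/2}$ and $2^J<2H$, we have
$$\sum_j2^{j/2}\alpha_j\lesssim H,\qquad \sum_j\sqrt{2^j\alpha_j}\lesssim H^{3/4},\qquad \sum_j2^{j/2}\lesssim\sqrt H,$$
$$\sum_j2^j\alpha_j\lesssim H^{3/2},\qquad \sum_j\alpha_j\lesssim H .$$
The first three estimates give the three entries of the minimum. The last two give the remaining terms. ∎

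### A.7 Proof of Lemma 4

The first claim is optional stopping applied to $Z$. For the second, all norms and probabilities are taken under $\mathbb P^\pi_{\widehat P}$. Put $q=2\iota$ and $p=q/(q-1)$.

The sequence $V_1,Q_1,V_2,\dots,Q_H$ is the Doob martingale of $X$. Both $\mathsf A^\pi X$ and $Z_T$ are transforms of it by predictable multipliers in $\{0,1\}$, so Lemma 5 applies to both.

**Stopping is rare.** For $X=r_h(s_h,a_h)$, Lemma 5 gives $\|Z_T\|_q\le q$. Hence $|Z_T|>6\iota$ has probability at most $3^{-q}$. Outside this event, $T=H-1$ and $u_{h,r_h}=\mathsf A^\pi X$. By a union bound over $h$ and linearity,
$$\|f_r\|_1\le\|\mathsf A^\pi r\|_1+7\iota H^2e^{-q}.\tag{11}$$

**The return can be replaced by a small function.** Let $Y=r\,\psi_{\widehat P,P^\star}$ and $X=r-Y$. Both take values in $[0,H]$. On trajectories possible in $\widehat P$, we have $X=r\min\{1,P^\star(\tau)/\widehat P(\tau)\}$. So for every $\pi'$,
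$$\widehat{\mathbb E}^{\pi'}X\le V_r^{\pi'}\le V_r^\star .$$

By backward induction, choose a policy $\pi^X$ that maximizes the expectation of $X$ in $\widehat P$ from every prefix. Identity (4) for this policy reads
$$X=\widehat{\mathbb E}^{\pi^X}X-g+Z',\qquad g:=-\mathsf A^{\pi^X}X\in[0,H^2].$$
The $i$-th summand of $Z'$ depends on the prefix ending in $s_{i+1}$, and has mean zero given the prefix ending in $a_i$. Under any policy, the continuation value of $Z'$ is therefore the same just before and just after each action. Thus $\mathsf A^\pi Z'=0$ and $\widehat{\mathbb E}^\pi Z'=0$.

It follows that $\mathsf A^\pi r=\mathsf A^\pi(Y-g)$ and $\widehat{\mathbb E}^\pi g\le V_r^\star-\widehat{\mathbb E}^\pi X$. By (1),
$$\|Y-g\|_1\le V_r^\star-\widehat{\mathbb E}^\pi r+2\widehat{\mathbb E}^\pi Y\le V_r^\star-V_r^\pi+3HD^\pi(\widehat P,P^\star).\tag{12}$$

**Conclusion.** Since $|Y-g|\le H^2$, Lemma 5 and the weighted AM–GM inequality give
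$$\|\mathsf A^\pi r\|_1\le q\|Y-g\|_p\le q\|Y-g\|_1^{1-1/q}H^{2/q}\le eq\big(\|Y-g\|_1+H^2e^{-q}\big).$$
Combine this with (11), (12) and $H^2e^{-q}\le1/N$. ∎

### A.8 Technical Lemmas

**Lemma 5 (Burkholder [23]).** Let $M_0,\dots,M_n$ be a real martingale, let $v_i\in[-1,1]$ be predictable, and let $1<p<\infty$. Then
$$\Big\|\sum_{i=1}^nv_i(M_i-M_{i-1})\Big\|_p\le\Big(\max\Big\{p,\frac p{p-1}\Big\}-1\Big)\|M_n\|_p .$$

**Lemma 6 (Likelihood confidence sets).** Suppose $P^\star$ lies in the finite cover, and trajectories are collected by adaptively chosen policies $\pi_1,\pi_2,\dots$. With probability at least $1-\delta/8$, for every $k$, the confidence set of the first $k$ trajectories contains $P^\star$, and each of its members $P$ satisfies
$$\sum_{i\le k}D_H^2(\mathbb P_P^{\pi_i},\mathbb P_{P^\star}^{\pi_i})\le4HL_P,\qquad \sum_{i\le k}\mathbb E^{\pi_i}_{P^\star}D_H^2\big(P_h(\cdot|s_h,a_h),P_h^\star(\cdot|s_h,a_h)\big)\le4L_P\quad(h<H).$$

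*Proof.* We have $\mathbb E_q\sqrt{p/q}=1-D_H^2(p,q)/2$. Ville's inequality and a union bound give, for all $k$ and $P$,
$$\sum_{i\le k}\log\frac{P(\tau^i)}{P^\star(\tau^i)}\le2HL_P-\sum_{i\le k}D_H^2(\mathbb P_P^{\pi_i},\mathbb P_{P^\star}^{\pi_i}),$$
except with probability $e^{-\iota}$. For each $h<H$, the same argument applies to the step-$h$ likelihood, with $2L_P$ in place of $2HL_P$ and the expected one-step Hellinger distance. The total failure probability is at most $He^{-\iota}\le\delta/8$.

The per-step inequalities put $P^\star$ in the confidence set. For any member of the set, the left sides are at least $-2HL_P$ and $-2L_P$ respectively. Rearranging gives the claims. ∎

**Lemma 7 (Limited independence).** Let $X_1,\dots,X_k$ be finitely valued and $n$-wise independent, with $\mathbb P(X_j\ne\emptyset)=\gamma$. Their joint law is within total variation $(2\gamma)^n\binom kn$ of the product of its marginals.

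*Proof.* Fix an outcome whose nonempty entries form a set $S$ of size $s<n$ and have values $v$. Expand the event that all other entries are empty by inclusion–exclusion. The two laws agree on all terms involving at most $n$ variables. By the Bonferroni inequalities, their probabilities for this outcome differ by at most $\mathbb P(X_S=v)\binom{k-s}{n-s}\gamma^{n-s}$.

Summing over $v$ and $S$ gives $(2^n-1)\binom kn\gamma^n$. The remaining outcomes have probability at most $\binom kn\gamma^n$ under each law. ∎

**Lemma 8 (Eluder dimension implies Assumption 2).** Suppose that, for each $h$, the class of functions $(s,a)\mapsto\frac12D_H^2(P_h(\cdot|s,a),P^\star_h(\cdot|s,a))$, $P_h\in\mathcal P_h$, has $\ell_1$-eluder dimension at most $d_E$ at scale $1/K$, with $d_E\ge1$. Then Assumption 2 holds with $d=\widetilde O(H^2d_E)$.

*Proof.* We use two known facts.

- For functions $\phi_k$ in a $[0,1]$-valued class of this dimension and $\beta'\ge1$, if $\sum_{i<k}\phi_k(z_i)\le\beta'$ for all $k\le K$, then $\sum_k\phi_k(z_k)\le Cd_E\beta'\log(2K)$ [24].
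- The squared Hellinger distance between two $H$-step processes is at most $C\log(2H)$ times the expected sum, under either process, of the squared Hellinger distances between their conditional kernels [25].

Fix $h$, and let $\phi_k$ be the function associated with $P^k_h$. Draw the points $z_k$ independently from the step-$h$ distributions of the policies $\pi^k$. By the exponential moment bound used for (8), the premise of the first fact holds with $\beta'=\beta+2\log K$, except with probability $1/K$. Taking expectations gives $\sum_k\mathbb E\phi_k(z_k)=\widetilde O(d_E\beta)$.

Sum over $h$, and apply the second fact and Cauchy–Schwarz. This yields $\sum_kD^{\pi^k}(P^k,P^\star)=\widetilde O(\sqrt{d_EH\beta K})$. ∎
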